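# Treewidth and the Approximability of Resource Allocation in Loosely-Coupled Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A team that shares a stock of equipment must decide who receives which items, and how each agent then acts in its Markov decision process (MDP). Dolgov and Durfee proved this combined problem NP-complete by a reduction from KNAPSACK, which leaves open when it can be approximated. We answer this question for every minor-closed class of the graphs that describe how states, actions and resources interact. Suppose that rewards are nonnegative and all capacities but one are given in unary. If the class has bounded treewidth, the problem has a fully polynomial-time approximation scheme. Otherwise no approximation ratio is achievable in polynomial time unless P = NP. On inputs of length $L$ and treewidth $w$, the scheme takes time $(L/\varepsilon)^{O(w)}$. It obeys all resource limits exactly, and it allows any number of agents, cyclic dynamics and exponentially long expected missions. A sublinear exponent would yield one for CLIQUE, and exact optimization is strongly NP-complete already at constant treewidth.

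## Introduction

We study teams of agents that act independently in stochastic environments once a limited supply of action-enabling resources has been divided among them. Dolgov and Durfee (2004) formulated the joint choice of allocation and policies as a mixed integer linear program (MILP). Their main theorem states that the decision version, M-OPER-CMDP, is NP-complete. NP-completeness was later shown for related models with self-interested agents and with reallocation (Dolgov & Durfee 2006; Wu & Durfee 2010).

The theorem is proved from KNAPSACK, which has a pseudo-polynomial algorithm and a fully polynomial-time approximation scheme, or FPTAS (Ibarra & Kim 1975). It therefore does not tell us whether near-optimal policies are hard to find, or how loose the coupling must be to make them easy to find.

The closest hardness results concern small subsystems of an MDP that witness a given property. Their minimum size is hard to approximate (Chadha & Viswanathan 2010). For reachability, it is computable in polynomial time on tree-shaped Markov chains (Funke, Jantsch, & Baier 2020), but NP-hard to compute at bounded width (Jantsch, Piribauer, & Baier 2021).

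Approximation schemes are known for stochastic network design on trees (Wu, Sheldon, & Zilberstein 2014), for effective resistance on series-parallel graphs (Chan *et al.* 2022), and for influence diagrams of bounded treewidth and domain size (Mauá, de Campos, & Zaffalon 2012). These models are acyclic or undirected. For general mixed integer programs of bounded treewidth, Bienstock and Muñoz (2018) obtain solutions that may violate the constraints by an additive tolerance. In an MDP with cycles, that tolerance can be magnified by the expected length of the mission, which may be exponential.

Our method avoids this loss. For each bag of a tree decomposition, we record the order of the state values and a rounded gap between each two consecutive values. Records that nearly agree can be glued together by stretching the real line slightly. The result satisfies exact Bellman inequalities for slightly rescaled transition rates, and such rescaling is known to be harmless (O'Cinneide 1993; Solan 2003). Geometric rounding over tree decompositions is an established tool (Lampis 2014). To our knowledge, the gap representation and its gluing are new.

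Our main results are the resulting approximation scheme (Theorem 4) and a dichotomy showing that it covers every minor-closed class on which approximation is possible (Theorem 5). Along the way we strengthen the theorem of Dolgov and Durfee to strong NP-completeness, to inapproximability on planar graphs, and to W[1]-hardness (Theorems 1–3).

After an example, we define the model and its coupling graph. We then prove the hardness results, develop the algorithm, and combine the two.

## Motivating Example

Consider rovers that patrol a branching system of narrow canyons. Crossing a particular crevice requires a ramp fitted to it, sampling a particular outcrop requires its own drill, and each rover can carry only so much. A few junctions and items separate any canyon from the others, so one would like to plan canyon by canyon, guessing approximate values at the junctions.

Patrol loops defeat this plan. Suppose that a rover shuttles between two states, earns nothing, and breaks down with probability $\delta$ per step. Both states have value 0. Yet the guess that both have value 1 violates the Bellman equations only by $\delta$, which may be exponentially small.

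Now write the equation in terms of differences. The expected change in value under the false guess is $(1-\delta)(1-1)+\delta(0-1)$. This is negative, and it remains negative if each difference is known only up to a constant factor. The differences are therefore the right quantities to round.

## The Model

### Markov Decision Processes

Each of $n$ agents has its own finite set of states, and $\mathcal S$ is the disjoint union of these sets. Every state $i$ has a nonempty set of available actions $a$. We call such a pair $e=(i,a)$ a *choice*. It pays $r_e$ and leads to a state $j$ of the same agent with probability $p_{ej}$. With the remaining probability $p_{e\bot}$, the agent moves to the *exit* $\bot$. Agent $m$ starts in state $i$ with probability $\alpha^m_i$.

A *pure policy* $\pi$ selects one choice $\pi(i)$ in every state. Let $R^+(\pi)$ and $R^-(\pi)$ be the expected totals, over all agents, of the positive and negative parts of the rewards. The social welfare is
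$$V(\pi)=R^+(\pi)-R^-(\pi).$$

### Assumptions

We assume that the MDPs are transient: under every pure policy, the exit is reached with probability one from every state. This includes discounted problems. We assume no bound on the expected time to exit. Probabilities and rewards are rationals written in binary, and $L$ denotes the length of the input.

## Problem Description

### Problem Formulation

Each action of an agent needs some set of resources. A *holding* is a pair $h=(m,k)$, and $\Delta_h\in\{0,1\}$ indicates whether agent $m$ receives a unit of resource $k$. An allocation must respect the supplies $\hat c_k$ and, for each cost type $l$, the capacities $\hat q^m_l$:
$$\sum_m\Delta_{(m,k)}\le \hat c_k,\qquad \sum_k q_{kl}\Delta_{(m,k)}\le \hat q^m_l .$$
All these data are nonnegative integers. We call each inequality a *limit* and write limit $\ell$ as
$$\sum_h q_{\ell h}\Delta_h\le b_\ell. \tag{1}$$
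We discard holdings that no choice needs and limits that no allocation violates. Every remaining supply is then less than $n$.

A policy is *feasible* if some allocation obeys the limits and provides the resources for all choices in the policy. OPT is the greatest welfare of a feasible policy. A fixed allocation leaves an ordinary transient MDP, so pure policies attain OPT (Kallenberg 1983), and we consider only those. M-OPER-CMDP asks whether OPT reaches a given threshold.

### The Coupling Graph

The *coupling graph* has one vertex for each state, choice, holding and limit, with the following edges.

- A choice is adjacent to its own state, to each state it can lead to, and to each holding it needs.
- A holding is adjacent to each limit in which its coefficient is nonzero.

This is essentially the variable–constraint incidence graph of the MILP of Dolgov and Durfee. Its subgraph on the states and choices is the *transition graph*.

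A *tree decomposition* assigns a bag of vertices to each node of a tree. The two ends of every edge must share a bag, and the bags containing any given vertex must form a nonempty subtree. The *treewidth* is the least possible maximum bag size, minus one. The treewidth $w$ of an instance is that of its coupling graph.

We call an instance *simple* if it has one agent, one cost type and no binding supplies, and each resource is needed by just one choice. Its treewidth exceeds that of its transition graph by at most one. The KNAPSACK reduction of Dolgov and Durfee produces simple instances with $w\le3$.

## Problem Properties

### Sensitivity to Transition Rates

We first record the known stability property on which the algorithm rests. Let $Z$ be a finite set containing $\bot$. Give each arc $zj$ with $z\notin\{j,\bot\}$ a weight $\omega_{zj}\ge0$, so that $\bot$ is reachable from everywhere along arcs of positive weight. Define a matrix $\Lambda_\omega$, indexed by $Z\setminus\{\bot\}$, by
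$$(\Lambda_\omega F)(z)=\sum_j\omega_{zj}\bigl(F(z)-F(j)\bigr),\qquad F(\bot)=0 .$$
If the weights are transition probabilities, the entries of $\Lambda_\omega^{-1}$ are the expected numbers of visits.

**Proposition 1** *The matrix $\Lambda_\omega$ has a nonnegative inverse. If each weight is multiplied by its own factor in $[1/\mu,\mu]$, then each entry of the inverse is multiplied by a factor in $[\mu^{-2|Z|},\mu^{2|Z|}]$.*

**Proof:** We use the all-minors matrix tree theorem (Chaiken 1982), in which a forest weighs the product of its arc weights. It states that $\det\Lambda_\omega$ is the total weight of the spanning trees directed toward $\bot$, which is positive here. It also states that $(\Lambda_\omega^{-1})_{zj}\det\Lambda_\omega$ is the total weight of the spanning forests that consist of two trees, directed toward $\bot$ and $j$, with $z$ in the tree of $j$. Each term of either sum is a product of fewer than $|Z|$ weights. ■

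### Complexity

All instances in this section have one agent and nonnegative rewards. Every state also offers a *stop*, an action that needs nothing, pays nothing and exits. Feasible policies therefore always exist.

**Theorem 1** *There is a constant $w_0$ such that, on instances of treewidth at most $w_0$:*

*(a) M-OPER-CMDP is strongly NP-complete, even with one cost type, unit costs, probabilities in $\{0,\frac12,1\}$, rewards in $\{0,1\}$ and threshold $\frac12$;*

*(b) with two cost types written in binary, it is NP-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}=0$.*

**Proof:** Membership in NP is due to Dolgov and Durfee (2004). We reduce from PARTITION, which asks whether positive integers $a_1,\dots,a_\nu$ with sum $T$ can be split into two parts of equal sum (Garey & Johnson 1979). Create resources $x_j$ and $\bar x_j$ for each $j$. Build a *corridor* of $\nu$ states, in which the $j$th state has two actions that move forward, one needing $x_j$ and the other $\bar x_j$.

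For (b), pay 1 at the end of the corridor. Let $x_j$ cost $a_j$ in the first cost type and $\bar x_j$ cost $a_j$ in the second, with both capacities $\lfloor T/2\rfloor$. The end can be reached exactly when an equal split exists. The treewidth is at most 4.

For (a), use unit costs and capacity $\nu$. An agent that crosses the corridor then holds exactly one resource of each pair.

We need the usual simulation of a biased coin. Given a binary fraction $y=0.y_1\dots y_s$, take a path of $s$ states, each of which flips a fair coin. Tails moves forward, or exits at the last state. Heads at the $t$th state goes to a target if $y_t=1$ and exits otherwise. The target is reached with probability $y$.

Let $d$ be least with $2^d>2^\nu T$. A *lottery* has a spine of $\nu$ fair-coin states, along which tails moves forward and finally exits. Heads at the $j$th state enters a biased coin with $y=a_j2^{j-d}$, whose target is a *gate* for item $j$. This gate is thus reached with probability $a_j/2^d$.

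The corridor leads to a first lottery, in which passing gate $j$ needs $x_j$. Its gates lead to a second lottery, in which passing gate $j$ needs $\bar x_j$. Those gates lead to a goal state that pays 1 and exits. If $A$ is the sum of the $a_j$ for which $x_j$ is held, the best value is $A(T-A)/4^d$. This is at most $V_0=T^2/4^{d+1}$, with equality exactly when $A=T/2$.

Finally, let the start state flip a fair coin between the corridor and a biased coin that reaches the goal with probability $1-V_0$. Then $\mathrm{OPT}\ge\frac12$ if and only if an equal split exists.

To bound the treewidth, ignore the stops, which are leaves. Let $Y_j$ be the set of vertices belonging to item $j$ outside the biased coins. It has constant size. Use the bags $Y_j\cup Y_{j+1}$, and add to all of them the limit, the first states of both spines, and the start and goal with their choices. Each biased coin is a path whose outside neighbors lie in one bag, so attaching the coins raises the width by at most two. ■

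On planar graphs, approximation fails even when the capacities are small.

**Theorem 2** *(a) With a planar coupling graph, deterministic transitions, unit costs and capacities at most 2, it is NP-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}=0$.*

*(b) Fix a positive integer $\gamma$. For simple instances with unit costs and a planar transition graph, it is NP-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}\le2^{-|\mathcal S|^\gamma}$.*

**Proof:** For (a), we use the following NP-complete form of 3-SAT (de Berg & Khosravi 2012). Every clause is all positive or all negative. The variables are disjoint segments of a horizontal line, positive clauses lie above it, and negative clauses lie below it. Clauses are joined to their variables without crossings.

Replace each variable segment by an upper and a lower route, which fork at its left end and merge at the next fork. Both routes begin with a free action. The upper route then has one action per positive occurrence of the variable, in left-to-right order, and the lower route has one per negative occurrence. Each occurrence action needs its own resource. Each clause $C$ has a cost type that charges 1 for each of its occurrences and has capacity $|C|-1$. The agent starts at the left end and is paid 1 at the right end.

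The given drawing becomes a planar drawing of the coupling graph. Read the upper route as "false" and the lower route as "true". A traversal then uses exactly the resources of the false literals, so it is feasible exactly when it satisfies the formula. The policy stops at all states off the traversal.

For (b), we reduce from VERTEX COVER on a connected plane graph $H$ with at least one edge (Garey, Johnson, & Stockmeyer 1976). Each vertex is a resource, and the capacity is the permitted size of the cover.

Place a node at every vertex, edge and face of $H$. Link incident nodes, directing the links from faces to edges, from edges to vertices, and from vertices to faces. This is a plane digraph.

Replace each face node and vertex node by a directed cycle, with one state per incident link in the order of the embedding. At a state with an incoming link, the agent moves along the cycle. At a state with an outgoing link, a fair coin decides between the cycle and the link. The cycle of vertex $v$ has one further state, its *gate*, at which moving on needs resource $v$.

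Each edge node becomes a state with one action per endpoint. This action pays $\theta$, exits with probability $\theta$, and otherwise follows the link to that endpoint. We take $\theta=2^{-|\mathcal S|^\gamma-2|\mathcal S|}$ and start on a face cycle. The transition graph is planar, and every policy is transient.

If the agent holds a vertex cover, it can always choose a covered endpoint and never needs to stop. It takes $1/\theta$ edge actions in expectation and earns 1, which is the maximum possible.

Suppose instead that some edge is uncovered. We claim that, under any policy for this allocation, a stop is reachable from every state. If not, take a state from which no stop is reachable. It reaches a whole face cycle. It then reaches every edge of that face, the cycle of an endpoint of each such edge, and hence the cycles of all adjacent faces. Since the dual graph is connected, it reaches the uncovered edge and the gate of one of its endpoints. The policy must stop there, a contradiction.

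Every possible transition between states has probability at least $\frac12$. So, from any state, the process ends within $|\mathcal S|$ steps with probability at least $2^{-|\mathcal S|}$. The value is therefore at most $\theta|\mathcal S|2^{|\mathcal S|}\le2^{-|\mathcal S|^\gamma}$. ■

The next result concerns the dependence on $w$. It uses the standard device of encoding a vertex by two complementary counts.

**Theorem 3** *Fix a positive integer $\gamma$. Given a graph and an integer $K\ge2$, one can construct in polynomial time a simple instance with unit costs and $w\le2K+5$ such that $\mathrm{OPT}\ge\frac12$ if the graph has a $K$-clique, and $\mathrm{OPT}\le2^{-|\mathcal S|^\gamma}$ otherwise.*

**Proof:** Number the vertices $1,\dots,\nu$, where we may assume $K\le\nu$. The states are a hub, a *test state* for each pair $1\le c<d\le K$, and $2K$ *ladders* $c^+,c^-$ of $\nu$ states each. The capacity is $K\nu$. Put
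$$\tau=2^{-|\mathcal S|^\gamma}/(2K^2),\qquad \theta=\tau^2,\qquad \beta=\tau^{2\nu-1}.$$

The agent starts at the hub. The hub's action pays $\beta$, exits with probability $\beta$, and otherwise moves to a uniformly random test state.

Test state $(c,d)$ has an action for each ordered pair $(u,v)$ of adjacent vertices. This action enters the ladders $c^+,c^-,d^+,d^-$ with respective probabilities
$$\tfrac14\theta^{\nu-u},\quad\tfrac14\theta^{u},\quad\tfrac14\theta^{\nu-v},\quad\tfrac14\theta^{v},$$
and otherwise returns to the hub.

Each ladder state has a free action that moves forward. It also has an action, needing its own resource, that moves forward with probability $\theta$ and otherwise returns to the hub. Moving forward from the last state exits. If the agent holds $x$ resources of a ladder, the least probability of exiting during a visit to it is $\theta^x$.

Deleting the hub, its choice, the limit and the first states of the ladders leaves a graph of treewidth at most 2. Hence $w\le2K+5$.

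Let $\phi$ be the probability of exiting before returning to the hub, starting from a random test state. A policy that does not stop at the hub has value $\beta/(\beta+(1-\beta)\phi)$.

Given a clique $u_1,\dots,u_K$, hold $u_c$ resources of $c^+$ and $\nu-u_c$ of $c^-$, and choose $(u_c,u_d)$ at test state $(c,d)$. Then $\phi=\theta^\nu$, and the value is at least $1/(1+\tau)\ge\frac12$.

Conversely, suppose that from every test state the probability of exiting before returning is below $\theta^{\nu-1}/4$. Let $x_c^\pm$ count the resources held on ladder $c^\pm$. Whenever a test state names vertex $u$ for position $c$, we must have $x_c^+\ge u$ and $x_c^-\ge\nu-u$. The capacity forces equality everywhere, so $x_1^+,\dots,x_K^+$ is a clique.

If there is no clique, it follows that $\phi\ge\theta^{\nu-1}/(2K^2)$. The value is then at most $\beta/\phi\le2K^2\tau$. ■

Thus even a constant-factor approximation in time $f(w)L^{o(w)}$, with $f$ computable, would solve CLIQUE in time $f'(K)\nu^{o(K)}$ for some computable $f'$. One in time $f(w)L^{O(1)}$ would imply FPT = W[1] (Downey & Fellows 1995).

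## Solution Method

We now develop an algorithm whose exponent is linear in $w$. We first make every transition local to a tree decomposition. We then define certificates of a policy's value, and finally search over policies and certificates together. Rewards may have either sign, and the limits may be any inequalities of the form (eq. 1).

### Localizing the Transitions

Add a start state $s$ with a single free choice of reward zero, which moves to state $i$ of agent $m$ with probability $\alpha_i^m/n$. Multiply all rewards by $n$. The team is now one process, whose expected totals from $s$ are the original $R^+$ and $R^-$. Add $s$, its choice and $\bot$ to the graph, treating $\bot$ as an ordinary successor.

A decomposition of width $w$ of the original graph can be found in time $L^{O(w)}$ (Arnborg, Corneil, & Proskurowski 1987). Root it, duplicate bags so that each node has at most two children, and put the three new vertices in every bag. There are polynomially many nodes $t$, and their bags $X_t$ have size at most $w+4$. For each edge, fix a node whose bag contains both ends, and call it the edge's *home*. Let $\mathrm{top}(u)$ be the highest node whose bag contains $u$.

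For a choice $e\in X_t$, let $P(e,t)$ be the sum of $p_{ej}$ over the successors $j$ for which edge $ej$ has its home in the subtree of $t$. If $P(e,t)>0$, create a *relay* $(e,t)$. Note that $P(e,\mathrm{top}(e))=1$.

Let $Z$ consist of the states, choices, relays and $\bot$. We call its elements *points*. A policy $\pi$ defines a Markov chain $p^\pi$ on $Z$:

- A state $i$ moves to the choice $\pi(i)$.
- A choice $e$ pays $r_e$ and moves to the relay $(e,\mathrm{top}(e))$. No other point pays anything.
- A relay $(e,t)$ moves with probability $p_{ej}/P(e,t)$ to each successor $j$ whose edge has home $t$. It moves with probability $P(e,t')/P(e,t)$ to each relay $(e,t')$ at a child $t'$.

The probabilities along the relays telescope, so this chain is transient and has value $V(\pi)$ at $s$. It has no self-loops.

Let $Z_t$ consist of the points in $X_t$ and the relays at $t$ and its children. Then $|Z_t|\le4(w+4)$, and the nodes $t$ whose sets $Z_t$ contain a given point form a subtree.

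Moreover, each point $z\ne\bot$ lies together with all its successors in $Z_t$ for some node $t$, which we call its *site*. The site of a state $i$ is the home of the edge between $i$ and $\pi(i)$. The site of a choice $e$ is $\mathrm{top}(e)$, and that of a relay $(e,t)$ is $t$.

### Charts and Certificates

Let $N$ be the larger of $|Z|$ and the number of nodes. We may assume that $1/\varepsilon$ is a positive integer. Put
$$M=8N^2/\varepsilon,\qquad\lambda=1+1/M,\qquad\kappa=1+\varepsilon/2,$$
so that $\lambda^{2N^2}\le\exp(\varepsilon/4)\le\kappa$. Define pessimistic rewards by $r'_z=r_z/\kappa$ if $r_z\ge0$, and $r'_z=\kappa r_z$ otherwise.

Let $U^\pi:Z\to\mathbb Q$ be the value function of $\pi$ under $r'$. By Cramer's rule we can compute an integer $E$, polynomial in $L$ and $\log(1/\varepsilon)$, such that for every $\pi$ all nonzero differences $|U^\pi(z)-U^\pi(z')|$ lie in $[2^{-E},2^E]$. Define the grid
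$$\Gamma=\{(1+a/M)\,2^b:\ a=0,\dots,M-1,\ \ b=-E,\dots,E\}.$$
For every $d\in[2^{-E},2^E]$, the grid has an element in $[d/\lambda,d]$.

A *chart* at node $t$ is a function $f:Z_t\to\mathbb Q$ with $f(\bot)=0$ whose consecutive distinct values differ by elements of $\Gamma$. It is determined by an ordering with ties and a list of gaps. The number of charts at $t$ is therefore at most
$$(|Z_t|\,|\Gamma|)^{|Z_t|}=(L/\varepsilon)^{O(w)}. \tag{2}$$

Two functions $f,g$ are *$\mu$-similar* on a set if, for all $z,z'$ in it, there is a $\theta\in[1/\mu,\mu]$ with $f(z)-f(z')=\theta\,(g(z)-g(z'))$. Let $\psi(d)=\max(d,\lambda d)$. A *certificate* for $\pi$ consists of one chart $f_t$ per node, subject to two conditions.

**(C1)** For adjacent nodes $t,t'$, the charts $f_t$ and $f_{t'}$ are $\lambda$-similar on $Z_t\cap Z_{t'}$.

**(C2)** For each point $z\ne\bot$, with site $t$,
$$r'_z+\sum_j p^\pi_{zj}\,\psi\bigl(f_t(j)-f_t(z)\bigr)\ge0 .$$

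The *score* of the certificate is $f_{\rm root}(s)$.

**Proposition 2** *Every policy $\sigma$ has a certificate of score at least $(1-\varepsilon)R^+(\sigma)-(1+\varepsilon)R^-(\sigma)$.*

**Proof:** Write $U=U^\sigma$. At each node $t$, sort the distinct values of $U$ on $Z_t$, round each gap down to $\Gamma$, and rebuild the values outward from $f_t(\bot)=0$. Up to sign, every difference is a sum of gaps. Hence, for all $z,z'\in Z_t$,
$$f_t(z)-f_t(z')=\theta\,\bigl(U(z)-U(z')\bigr)\quad\text{for some }\theta\in[1/\lambda,1]. \tag{3}$$

The ratio of two such factors lies in $[1/\lambda,\lambda]$, which gives (C1). For such a factor, $\psi(\theta d)\ge d$ holds for every real $d$. So (C2) follows from the Bellman equation $r'_z+\sum_jp^\sigma_{zj}(U(j)-U(z))=0$.

Finally, $U(s)=R^+(\sigma)/\kappa-\kappa R^-(\sigma)$. Applying (eq. 3) to $s$ and $\bot$ shows that the score is at least $R^+(\sigma)/(\lambda\kappa)-\kappa R^-(\sigma)$. This suffices, since $1/(\lambda\kappa)\ge\kappa^{-2}\ge1-\varepsilon$. ■

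For the converse, we must deal with the fact that different charts give different values to the same point. The following statement reconciles them while nearly preserving every local difference, however small.

**Proposition 3** *If charts $f_t$ satisfy (C1), there is a function $F:Z\to\mathbb R$ that equals $f_{\rm root}$ on $Z_{\rm root}$ and is $\lambda^{N-1}$-similar to $f_t$ on $Z_t$ for every $t$.*

**Proof:** Let $t'$ be a child of $t$. By (C1), the map $f_{t'}(z)\mapsto f_t(z)$, for $z\in Z_t\cap Z_{t'}$, is well defined and has all its difference quotients in $[1/\lambda,\lambda]$. Interpolate it linearly, and continue it with slope one on both sides. The resulting function $g_{t'}:\mathbb R\to\mathbb R$ still has all its difference quotients in $[1/\lambda,\lambda]$.

Let $G_{\rm root}$ be the identity, and let $G_{t'}=G_t\circ g_{t'}$. Then $G_{t'}(f_{t'}(z))=G_t(f_t(z))$ for all $z\in Z_t\cap Z_{t'}$. The nodes whose sets contain $z$ form a subtree, so $F(z)=G_t(f_t(z))$ does not depend on which of them is used.

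Each $G_t$ is a composition of at most $N-1$ of the maps $g$. Its difference quotients therefore lie in $[\lambda^{-(N-1)},\lambda^{N-1}]$. ■

**Proposition 4** *The score of any certificate for $\pi$ is at most $V(\pi)$.*

**Proof:** Take $F$ from Proposition 3, and note that $F(\bot)=0$. For a point $z$ with site $t$ and a successor $j$,
$$\psi\bigl(f_t(j)-f_t(z)\bigr)=\theta_{zj}\bigl(F(j)-F(z)\bigr)\quad\text{for some }\theta_{zj}\in[\lambda^{-N},\lambda^N].$$
With the weights $\omega_{zj}=\theta_{zj}p^\pi_{zj}$, condition (C2) says exactly that $\Lambda_\omega F\le r'$.

Let $\tilde x$ and $x$ be row $s$ of $\Lambda_\omega^{-1}$ and of $\Lambda_{p^\pi}^{-1}$, respectively. Proposition 1, with $\mu=\lambda^N$, gives $0\le x_z/\kappa\le\tilde x_z\le\kappa x_z$. By the definition of $r'$, we get $\tilde x_zr'_z\le x_zr_z$ for either sign of $r_z$. Consequently,
$$f_{\rm root}(s)=F(s)\le\sum_z\tilde x_zr'_z\le\sum_zx_zr_z=V(\pi).\qquad■$$

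### Finding the Best Certificate

It remains to search over policies, allocations and certificates. We track the limits by partial sums, as Ganian, Ordyniak and Ramanujan (2017) do for integer programs.

**Theorem 4** *Let $0<\varepsilon\le1$ and $W\ge1$. Suppose that an instance has treewidth $w$, and that $b_\ell\le W$ for all limits with at most one exception. In time $(LW/\varepsilon)^{O(w)}$, one can either determine that no policy is feasible, or find a feasible policy $\pi$ such that*
$$V(\pi)\ge(1-\varepsilon)R^+(\sigma)-(1+\varepsilon)R^-(\sigma)\quad\text{for every feasible }\sigma. \tag{4}$$
*In particular, $V(\pi)\ge(1-\varepsilon)\mathrm{OPT}$ when rewards are nonnegative.*

**Proof:** A *label* at node $t$ specifies:

- a choice $\pi(i)$ for each state $i\in X_t$;
- a bit for each choice in $X_t$, and a bit $\Delta_h$ for each holding $h\in X_t$;
- an integer $y_{\ell t}\in[0,b_\ell]$ for each non-exceptional limit $\ell\in X_t$;
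- a chart $f_t$.

By (eq. 2), each node has $(LW/\varepsilon)^{O(w)}$ labels. A labeling of the tree is *valid* if the following hold at every node $t$.

1. The labels of $t$ and of each child agree on their common states, choices and holdings, and their charts satisfy (C1).
2. If the edge between a state $i$ and one of its own choices $e$ has home $t$, then the bit of $e$ is 1 exactly when $\pi(i)=e$.
3. If the edge between a choice $e$ and a holding $h$ has home $t$, then the bit of $e$ is at most $\Delta_h$.
4. Each $y_{\ell t}$ equals the sum of $q_{\ell h}\Delta_h$ over the edges $\ell h$ with home $t$, plus the sum of $y_{\ell t'}$ over the children $t'$ whose bags contain $\ell$.
5. The inequalities (C2) with site $t$ hold.

Conditions 1–3 describe a policy and an allocation that provides for it. Condition 4 makes $y_{\ell,\mathrm{top}(\ell)}$ the total load on limit $\ell$. As coefficients are nonnegative, all the partial sums lie in $[0,b_\ell]$ exactly when that limit is obeyed. Valid labelings thus correspond to triples consisting of a policy, a certificate for it, and a sufficient allocation that obeys the non-exceptional limits.

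If there is an exceptional limit $\ell^*$, charge $q_{\ell^*h}\Delta_h$ at node $\mathrm{top}(h)$. Working upward, compute for every node and label the least charge of a valid labeling of the subtree. Each condition involves only a node and its at most two children, so it suffices to try all triples of labels. All numbers have bit length polynomial in $L$ and $\log(1/\varepsilon)$, which gives the stated running time.

Among the root labels that extend to a valid labeling obeying the exceptional limit, take one of greatest score and recover its policy $\pi$. This policy is feasible. By Proposition 2, every feasible $\sigma$ supplies a candidate whose score is at least the right side of (eq. 4). In particular, if there is no candidate, no policy is feasible. Proposition 4 now gives (eq. 4). ■

## Discussion

### The Boundary of Approximability

The algorithm and the hardness results together give the classification.

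**Theorem 5** *Let $\mathcal G$ be a minor-closed class of graphs, and restrict attention to nonnegative rewards. Consider either of the following families:*

*(a) instances with coupling graph in $\mathcal G$ and all capacities but one written in unary;*

*(b) simple instances with transition graph in $\mathcal G$.*

*If $\mathcal G$ has bounded treewidth, both families have an FPTAS. Otherwise, unless P = NP, no polynomial-time algorithm guarantees any positive fraction of OPT in family (a), or the fraction $2^{-|\mathcal S|^\gamma}$, for any fixed $\gamma$, in family (b).*

**Proof:** For bounded treewidth, apply Theorem 4 with $W\le L$.

The graphs that exclude a fixed planar graph as a minor have bounded treewidth (Robertson & Seymour 1986). Hence a minor-closed class of unbounded treewidth contains every planar graph. Theorem 2 then applies, with an exponent larger than $\gamma$ in part (b). ■

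Theorem 1(b) shows that a second large capacity cannot be admitted. Any number of them can be handled if a slight overload is acceptable.

**Corollary 1** *For any instance that has a feasible policy, a policy satisfying (eq. 4) can be found in time $(L/\varepsilon)^{O(w)}$ if capacities may be exceeded by a factor of $1+\varepsilon$. Supplies are obeyed exactly.*

**Proof:** Let $J=\lceil L/\varepsilon\rceil$. In each capacity limit with $b_\ell>0$, replace $q_{\ell h}$ by $\lfloor q_{\ell h}J/b_\ell\rfloor$ and $b_\ell$ by $J$. Feasible policies remain feasible, and no edges are added. There are at most $L$ holdings, so an allocation that obeys the new limit has original load at most $(J+L)b_\ell/J\le(1+\varepsilon)b_\ell$. Apply Theorem 4. ■

### Scalability

Planar domains, such as grid worlds with site-specific equipment, lie on the hard side of Theorem 5. The algorithm still gives two guarantees there. The first is subexponential because the exponent in Theorem 4 is linear. The second uses the shifting technique of Baker (1994).

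**Corollary 2** *Consider simple instances with nonnegative rewards whose transition graphs have $v$ vertices and exclude a fixed minor.*

*(a) A feasible policy of value at least $(1-\varepsilon)\mathrm{OPT}$, if any policy is feasible, can be found in time $(L/\varepsilon)^{O(\sqrt v)}$.*

*(b) Suppose that rewards are at most 1, every state offers a stop, and every policy exits from every state within $D$ steps in expectation. Then a feasible policy of value at least $\mathrm{OPT}-\varepsilon$ can be found in time $(LD/\varepsilon)^{O(D^2/\varepsilon)}$.*

**Proof:** Such graphs have treewidth $O(\sqrt v)$ (Alon, Seymour, & Thomas 1990), which gives (a).

For any $K\ge2$, their vertices can be partitioned in polynomial time into $K$ classes, so that deleting any one class leaves treewidth $O(K)$ (Demaine, Hajiaghayi, & Kawarabayashi 2005). Take $K=\lceil4D^2/\varepsilon\rceil$. For each class, form an instance in which its choices are unavailable and its states are replaced by the exit, retaining a stop at all other states. A policy for this instance extends to the original one by stopping at the removed states.

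An optimal policy meets at most $2D$ states and choices in expectation. It therefore meets some class with probability at most $2D/K$. Stopping at the first such meeting preserves feasibility and loses at most $2D^2/K\le\varepsilon/2$. Apply Theorem 4 to each of the $K$ instances with accuracy $\varepsilon/(2D)$, and keep the best result. Since $\mathrm{OPT}\le D$, the further loss is at most $\varepsilon/2$. ■

## Conclusions and Future Work

We have refined the NP-completeness of M-OPER-CMDP into a classification of its approximability. Among minor-closed classes, and unless P = NP, bounded treewidth is exactly the kind of loose coupling that permits approximation. The KNAPSACK instances of the original proof fall on the tractable side. Theorems 1 and 3 give complexity barriers to removing the error, admitting a second large capacity, or making the exponent sublinear in $w$.

The method has not been implemented, and its tables are large even at small width. It would be useful to generate charts on demand, perhaps within a branch-and-bound search on the MILP. Another open direction is to classify families that are not minor-closed, such as dense transition structures of low rank.
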